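\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\osc}{osc}
\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{Risk-Sensitive Partially Observable Markov Decision Processes with Arbitrary Increasing Utility as Fully Observable Problems of Polylogarithmic Dimension}
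\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afsardeir, Kapetanis, Laschos and Obermayer reduced a finite partially observable problem whose utility is a sum of exponentials to a completely observable one, with one information vector per exponential. Other utilities must be approximated, and even the sigmoid requires a number of exponentials linear in the horizon $N$. We give a reduction for every increasing utility and every finite model with real costs. It adds to the belief a summary that is independent of the utility and, for a fixed model and accuracy, has size polylogarithmic in $N$. The performance of every original policy is reproduced exactly. Optimal policies transfer back with relative error $\eps$, plus an inverse polynomial fraction of the range of the utility. This yields a quasi-polynomial approximation scheme. The bit length of the state is optimal up to logarithmic factors, whereas every linear reduction of the same accuracy needs dimension $\Omega(N/\log N)$.
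\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) consists of states $S_n$, actions $A_n$ that steer them, and costs $\wh C(S_n,A_n)$. In a Partially Observable MDP (POMDP), the controller sees only signals $Y_n$ that depend on the state. If the aim is to minimize the expected total cost, the conditional law of $S_n$ given the past, called the belief, contains all that the controller needs. The problem becomes a completely observable MDP whose dimension does not depend on the horizon.\medskip

Attitudes to risk are classically described by an increasing utility function $U$ and the criterion
\begin{equation}\label{eq:crit}
\wh\I_N(\theta_0,\wh\pi)=\wh\E^{\wh\pi}_{\theta_0}\big[U(R_N)\big],\qquad R_n=\sum_{l=0}^{n-1}\wh C(S_l,A_l).
\end{equation}
For such a Risk-Sensitive POMDP (RSPOMDP) the belief is no longer enough, because the accumulated cost matters and is itself hidden. \citet{BR} use the joint conditional law of $(S_n,R_n)$ as the state. This covers general utilities, but the number of coordinates grows at least linearly in $N$. For an exponential utility, one information vector in $\R^{\S}$ suffices \citep{CH}. The main theorem of \citet[Theorem 2.1]{AKLO} extends this to a sum of $i_{\max}$ exponentials, using $i_{\max}$ vectors. They propose to treat any other increasing utility by uniform approximation with such sums.\medskip

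Related approximation methods fall into two groups. The first propagates linear features of the cost distribution, such as complex exponentials \citep{LD} or mean embeddings \citep{W}. The second compresses the state after each step and adds up the errors, as with approximate information states \citep{SSSM} or approximation sets for distribution functions \citep{HN}. An error of $\eps/N$ per step in a distribution function calls for about $N/\eps$ points. We know of no earlier reduction for general increasing utilities that has relative accuracy and dimension polylogarithmic in $N$.

\subsection{Our Contribution}

We treat all utilities of the form
\begin{equation}\label{eq:U}
U(t)=\sum_{i=1}^{i_{\max}}w^ie^{\lambda^it}+W(t),\qquad i_{\max}\ge0,
\end{equation}
where $W$ is increasing, by which we always mean nondecreasing. We assume neither continuity of $W$ nor any mixing or observability of the model. For $W=0$, Theorem \ref{thm:main} gives back the exact equivalence of \citet{AKLO}. For $i_{\max}=0$ it covers every increasing utility, at the price of a controlled error in the optimal value. In that case, if $U\ge0$ and $\eps<1$, solving the completely observable problem produces a policy $\wh\pi^*$ with
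\[
(1-\eps)\,\wh\I_N(\theta_0,\wh\pi^*)\le\inf_{\wh\pi}\wh\I_N(\theta_0,\wh\pi)+\eps\rho\osc U .
\]
Here $\osc U$ is the oscillation of $U$ over the possible total costs, and $\rho$ is the probability down to which tail events are resolved. For a fixed model, fixed $\eps$ and $\rho=N^{-O(1)}$, the state consists of the belief, the last signal, and $O(\log^3N)$ numbers of $O(\log N)$ bits each.\medskip

The main tool is a small summary of a distribution that can be translated and mixed repeatedly while both tails stay relatively accurate. The idea of assigning mass to levels of decreasing resolution, with a cap on each level, comes from the q-digest of \citet{SBAS} and its relative-error version by \citet{CKMS}. Those summaries are tied to a dyadic grid, which a translation destroys. Comparison-based relative-error summaries \citep{CKLTV,DV} tolerate translations, but their size bounds grow with the logarithm of the number of items. Here the items are hidden paths, whose number is exponential in $N$. We replace the grid by caps that are convex, translation invariant and almost polynomial locally. Atoms can then be removed by local moment matching, as in the recombination method of \citet{LL}, at an error that is exponentially small in the number of moments.

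\begin{remark}
\citet{BE} proved that every $f(t)=a_0+\sum_{i=1}^ka_ie^{\lambda^it}$ with real parameters satisfies $|f'(t)|\le(2k-1)\max_{[a,b]}|f|/\min\{t-a,b-t\}$ on $(a,b)$. Suppose that $f$ is within $1/4$ of the sigmoid $1/(1+e^{-t})$ on $[-N,N]$, where $N>2$. Then $|f|\le5/4$ there, and $f(2)-f(-2)\ge1/4$. Thus $f'\ge1/16$ somewhere in $(-2,2)$, and $k\ge(N-2)/40$. So for costs $\pm1$, uniform approximation of the sigmoid by real exponentials leads to a dimension linear in $N$.
\end{remark}

Section \ref{sec:red} contains the reduction, and Section \ref{sec:sum} constructs the summaries on which it rests. Section \ref{sec:fin} turns the reduction into an algorithm. Section \ref{sec:ex} gives an example with two lower bounds, and Section \ref{sec:disc} discusses what remains open.

\section{RSPOMDPs for increasing utility functions}\label{sec:red}

\subsection{The original setting}

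The sets $\S,\Y,\A$ of hidden states, signals and actions are finite. We write $\mathcal P(\cdot)$ for the probability measures on a set. The state $S_0$ has law $\theta_0$. After action $A_n$, the state $S_{n+1}$ is drawn from $\wh P(\cdot|S_n;A_n)$, and the signal $Y_{n+1}$ from $Q(\cdot|S_{n+1})$. The cost $\wh C:\S\times\A\to\R$ is arbitrary.

A policy $\wh\pi$ chooses $A_n$ as a function of $(A_0,Y_1,\dots,A_{n-1},Y_n)$ and of an independent random seed. It is deterministic if it ignores the seed. We fix $N\ge1$ and put $\wh\V_N(\theta_0)=\inf_{\wh\pi}\wh\I_N(\theta_0,\wh\pi)$. Conditioning on the seed shows that a deterministic policy attains the infimum. Unless a parameter is declared fixed, the constants in $O(\cdot)$ are absolute.

\subsection{Integer costs and their summaries}

An increasing utility remains increasing under any relabeling of the total costs that preserves their order. This lets us work with integers.

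\begin{definition}
A \emph{code} is a map $c:\S\times\A\to\{0,1,2,\dots\}$ such that, for any two sequences of $N$ state-action pairs, the sums of $c$ compare ($<$, $=$ or $>$) in the same way as the sums of $\wh C$.
\end{definition}

If $\wh C$ is integer valued, $\wh C-\min\wh C$ is a code. The general case is a standard fact; see \citet{FT} for an algorithmic version.

\begin{lemma}\label{lem:code}
If $\wh C$ takes $r$ distinct values, there is a code with $\max c\le2(2N+1)^r$.
\end{lemma}

\begin{proof}
Let $\gamma\in\R^r$ list the values. For each $z\in\Z^r$ with $\|z\|_1\le2N$, impose on $v\in\R^r$ the condition $\langle z,v\rangle\ge1$ if $\langle z,\gamma\rangle>0$, and $\langle z,v\rangle=0$ if $\langle z,\gamma\rangle=0$. This polyhedron contains a large multiple of $\gamma$. It contains no line, since each coordinate is bounded on at least one side. Hence it has a vertex $v$. The vertex solves $\mathbf Av=b$, where $b\in\{0,1\}^r$ and $\mathbf A$ is an invertible integer matrix whose rows have $\ell^1$-norm at most $2N$. By Cramer's rule and Hadamard's inequality, $|\det\mathbf A|\,v$ is an integer vector with entries of modulus at most $(2N+1)^r$. It orders the $N$-term sums as $\gamma$ does. Subtracting its least entry from all entries gives a code.
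\end{proof}

We fix a code and set
\[
M=2+N\max c,\qquad Z_n=\sum_{l<n}c(S_l,A_l).
\]
By the lemma we can always have $\log M=O(r\log 2N)$. Let $\mathcal R$ be the set of sums of $N$ values of $\wh C$, and let $\osc W=\max_{\mathcal R}W-\min_{\mathcal R}W$. For every $W$ there is a function $\overline W:\{0,\dots,M-1\}\to W(\mathcal R)$ with $\overline W(Z_N)=W(R_N)$. If $W$ is increasing, we choose $\overline W$ increasing.\medskip

Let $J=\lceil\log_2M\rceil+4$. A \emph{summary} is a finitely supported probability measure $\nu$ on $\Z\times\{0,\dots,J\}$. We call the two coordinates \emph{position} and \emph{level}, and denote the law of the position by $\bar\nu$. The operator $\T_c$ translates positions by $c$. We put $\Lambda=\{0,\dots,M-1\}\times\{0,\dots,J\}$.

Fix $\eps,\rho\in(0,1]$. For a law $\mu$ on $\Z$ and $t\in\mathbb H:=\Z+\frac12$, write
\[
F_\mu(t)=\mu((-\infty,t)),\qquad b_\mu(t)=\rho+\min\{F_\mu(t),1-F_\mu(t)\}.
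\]
The next proposition is proved in Section \ref{sec:sum}.

\begin{proposition}\label{prop:sum}
Let $L=\log\frac{NM}{\eps\rho}$. There are a number
\begin{equation}\label{eq:K}
K=O\Big(\frac1\eps\,\log\frac2\rho\cdot\log M\cdot L\Big),
\end{equation}
a finite set $\K\subset\mathcal P(\Lambda)$ of summaries with at most $K$ atoms, with $\log|\K|=O(KL)$, and a transition kernel $\Gamma$ from $\mathcal P(\Lambda)$ to $\K$. For $0\le n\le N$ there is also a relation ``$\nu$ is $n$-faithful to $\mu$'' between summaries and laws on $\Z$. They have the following properties.
\begin{enumerate}[label=\alph*)]
\item The unit mass at $(0,0)$ lies in $\K$ and is $0$-faithful to the unit mass at $0$. If each $\nu^s$ is $n$-faithful to $\mu^s$, then $\sum_s\alpha_s\T_{c_s}\nu^s$ is $n$-faithful to $\sum_s\alpha_s\T_{c_s}\mu^s$, for every probability vector $\alpha$ and all integers $c_s$.
\item If $\nu$ is $n$-faithful to $\mu$, then $|F_{\bar\nu}-F_\mu|\le\eps b_\mu$ on $\mathbb H$.
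\item If $\nu\in\mathcal P(\Lambda)$ is $n$-faithful to $\mu$, $n<N$ and $\Gamma(\nu'|\nu)>0$, then $\nu'$ is $(n+1)$-faithful to $\mu$.
\item $\sum_{\nu'}\Gamma(\nu'|\nu)\,\bar\nu'=\bar\nu$. In particular, $\Gamma$ creates no new positions.
\end{enumerate}
\end{proposition}

\subsection{The completely observable problem}

\begin{theorem}\label{thm:main}
Consider any finite POMDP, any $\eps,\rho\in(0,1]$, and a utility of the form \eqref{eq:U} with an arbitrary function $W$. Define a completely observable MDP with actions $\A$ as follows.
\begin{enumerate}
\item The state space is $\X=\mathcal P(\S)\times\R^{i_{\max}\times\S}\times\K^{\S}\times\Y$, with elements $x=(\theta,\phi,\nu,y)$. The initial state $x_0$ has $\theta=\theta_0$, $\phi\equiv1$, every $\nu^s$ equal to the unit mass at $(0,0)$, and any $y$.
\item Given $x$ and $a$, put
\[
p(s')=\sum_s\theta(s)\wh P(s'|s;a),\quad B(s|s')=\frac{\theta(s)\wh P(s'|s;a)}{p(s')},\quad q(y')=\sum_{s'}p(s')Q(y'|s').
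\]
Draw $y'$ from $q$, and set
\begin{gather*}
\theta'(s')=\frac{p(s')Q(y'|s')}{q(y')},\qquad \phi'^{\,i}(s')=\sum_sB(s|s')e^{\lambda^i\wh C(s,a)}\phi^i(s),\\
\nu'^{\,s'}\sim\Gamma\Big(\cdot\,\Big|\sum_sB(s|s')\T_{c(s,a)}\nu^s\Big),
\end{gather*}
with independent draws. We use $B(\cdot|s')=\theta$ if $p(s')=0$, and $\theta'=p$ if $q(y')=0$.
\item The performance index is $\I_N(x_0,\pi)=\E^\pi_{x_0}[\mathcal U(X_N)]$, with value $\V_N(x_0)=\inf_\pi\I_N(x_0,\pi)$, where
\[
\mathcal U(x)=\sum_s\theta(s)\Big(\sum_iw^i\phi^i(s)+\int\overline W\,d\bar\nu^s\Big).
\]
\end{enumerate}
There is a map $\eta$ from policies of the POMDP to policies of this MDP, and a map $\zeta$ in the other direction, such that $\zeta(\eta(\wh\pi))$ acts as $\wh\pi$ does. These maps and the dynamics do not depend on $W$, and the following holds.
\begin{enumerate}[label=\alph*)]
\item For every $W$ and every $\wh\pi$,
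\[
\I_N(x_0,\eta(\wh\pi))=\wh\I_N(\theta_0,\wh\pi).
\]
\item For every increasing $W$, every policy $\pi$ of the MDP and every $v\in\R$,
\begin{equation}\label{eq:main}
\big|\I_N(x_0,\pi)-\wh\I_N(\theta_0,\zeta(\pi))\big|\le\eps\,\wh\E^{\zeta(\pi)}_{\theta_0}\big|W(R_N)-v\big|+\eps\rho\osc W.
\end{equation}
\item We have $\V_N(x_0)\le\wh\V_N(\theta_0)$, and the MDP has an optimal policy $\pi^*$. For increasing $W$, the loss $\wh\I_N(\theta_0,\zeta(\pi^*))-\wh\V_N(\theta_0)$ is at most the right side of \eqref{eq:main} at $\pi=\pi^*$.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop:sum} d), positions at time $n$ lie in $[0,n\max c]$. So the argument of $\Gamma$ lies in $\mathcal P(\Lambda)$ during the first $N$ steps, and we define the transition arbitrarily where it does not. Part a) alone would be easy to achieve, for example by revealing $(S_n,R_n)$. The substance is part b), which applies also to policies that observe the summaries and try to exploit their errors.

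\begin{proof}
The policy $\eta(\wh\pi)$ applies $\wh\pi$ to the past actions and $y$-components. The policy $\zeta(\pi)$ computes $X_n$ by the rules above, taking the true signal for $y'$ and using private randomness for $\Gamma$, and then acts as $\pi$ prescribes. Clearly $\zeta(\eta(\wh\pi))$ acts as $\wh\pi$ does. We now run the POMDP under $\zeta(\pi)$.
\begin{enumerate}
\item Let $B_n$ be the kernel $B$ computed from $(X_n,A_n)$. Let $\mu_0^s$ be the unit mass at $0$, and put
\begin{equation}\label{eq:mu}
\mu_{n+1}^{s'}=\sum_sB_n(s|s')\T_{c(s,A_n)}\mu_n^s .
\end{equation}
This is the filter of \citet{BR}, written with backward kernels as in \citet{DDS}. Let $\mathcal F_n$ be generated by the seed of $\pi$ and $X_0,\dots,X_n$, so that $A_n$ is $\mathcal F_n$-measurable. We claim that
\begin{equation}\label{eq:filter}
\wh{\mathbb P}(S_n=s,Z_n=u\,|\,\mathcal F_n)=\theta_n(s)\mu_n^s(u),\qquad
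\wh\E\big[\mathbf 1_{\{S_n=s\}}e^{\lambda^iR_n}\,\big|\,\mathcal F_n\big]=\theta_n(s)\phi_n^i(s).
\end{equation}
This holds for $n=0$. If it holds for $n$, the conditional probability of $\{S_{n+1}=s',Z_{n+1}=u,Y_{n+1}=y'\}$ given $\mathcal F_n$ is
\begin{equation}\label{eq:step}
\sum_s\theta_n(s)\mu_n^s\big(u-c(s,A_n)\big)\wh P(s'|s;A_n)Q(y'|s')=q(y')\theta'(s')\mu_{n+1}^{s'}(u).
\end{equation}
Likewise, the conditional mean of $\mathbf 1_{\{S_{n+1}=s',Y_{n+1}=y'\}}e^{\lambda^iR_{n+1}}$ is $q(y')\theta'(s')\phi_{n+1}^i(s')$. Thus $Y_{n+1}$ has conditional law $q$. Given $\mathcal F_n$, the new draws from $\Gamma$ are independent of the hidden path and of $Y_{n+1}$. Dividing by $q(y')$ therefore proves \eqref{eq:filter} for $n+1$.

It also follows that $(X_n,A_n)$ has the law of the MDP under $\pi$. The exponential terms of the two indices agree by \eqref{eq:filter}, so
\begin{equation}\label{eq:diff}
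\I_N(x_0,\pi)-\wh\I_N(\theta_0,\zeta(\pi))=\wh\E\sum_s\theta_N(s)\int\overline W\,d(\bar\nu_N^s-\mu_N^s).
\end{equation}

\item Let $\pi=\eta(\wh\pi)$. The actions and signals are then independent of the private randomness used for $\Gamma$. Condition on all actions and signals, which fixes $\theta_n$, $B_n$ and $\mu_n^s$. By Proposition \ref{prop:sum} d), the conditional means of the $\bar\nu_n^s$ obey the recursion \eqref{eq:mu}. Hence they equal $\mu_n^s$, and \eqref{eq:diff} vanishes. This proves a).

\item Let $\pi$ be arbitrary. By Proposition \ref{prop:sum} a), c) and induction, $\nu_n^s$ is $n$-faithful to $\mu_n^s$ on every path. Write $\nu=\nu_N^s$ and $\mu=\mu_N^s$. For increasing $W$, each set $\{\overline W\le z\}$ is an initial segment of $\{0,\dots,M-1\}$. Proposition \ref{prop:sum} b) gives
\[
\big|\bar\nu(\overline W\le z)-\mu(\overline W\le z)\big|\le\eps\rho+\eps\min\{\mu(\overline W\le z),\mu(\overline W>z)\}.
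\]
Integrate over $z\in[\min\overline W,\max\overline W]$, bounding the minimum by its first entry for $z<v$ and by its second for $z\ge v$. We obtain
\begin{equation}\label{eq:path}
\Big|\int\overline W\,d(\bar\nu_N^s-\mu_N^s)\Big|\le\eps\int|\overline W-v|\,d\mu_N^s+\eps\rho\osc W .
\end{equation}
Inserting this in \eqref{eq:diff} and using \eqref{eq:filter} proves b).

\item Only finitely many states can be reached in $N$ steps, so $\pi^*$ exists. Part a) gives $\I_N(x_0,\pi^*)\le\wh\V_N(\theta_0)$, and b) then gives c).\qedhere
\end{enumerate}
\end{proof}

For $W=0$, take $v=0$. The error vanishes and the summaries can be dropped. The information vectors of \citet{AKLO} are then the normalizations of $(\theta(s)\phi^i(s))_{s\in\S}$.

\section{Summaries that are stable under translation and mixing}\label{sec:sum}

In this section we prove Proposition \ref{prop:sum}. The level of an atom will record how uncertain its position is allowed to be.

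\subsection{Notation and parameters}

Put
\begin{gather*}
\delta=\frac{\eps}{4J},\qquad\tau=\frac{\delta\rho}{N},\qquad\ell=\log\Big(1+\frac1\rho\Big),\qquad m=\Big\lceil8\log\frac4\tau\Big\rceil,\\
K=(m+1)\lceil400\ell/\delta\rceil,\qquad D=\lceil2K/\tau\rceil .
\end{gather*}
Let $\K$ consist of the elements of $\mathcal P(\Lambda)$ with at most $K$ atoms and all weights in $D^{-1}\Z$. Since $J=O(\log M)$ and $m=O(L)$, the bound \eqref{eq:K} holds. Moreover $|\K|\le(|\Lambda|(D+1))^K$ and $\log D=O(L)$, so $\log|\K|=O(KL)$.

We smooth the unit step with the usual majority polynomial. Let $\kappa=0$ on $(-\infty,0]$, $\kappa=1$ on $[1,\infty)$, and
\[
\kappa(z)=\sum_{i>m/2}\binom miz^i(1-z)^{m-i}\in[0,1]\qquad(0\le z\le1).
\]

\begin{lemma}\label{lem:kappa}
On an interval of length at most $1/4$, either $\kappa$ is a polynomial of degree at most $m$, or its oscillation is at most $\tau/4$.
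\end{lemma}

\begin{proof}
An interval of this length that is not contained in $[0,1]$ lies in $(-\infty,1/4]$ or in $[3/4,\infty)$. Hoeffding's inequality gives $\kappa\le e^{-m/8}\le\tau/4$ on the first set, and $1-\kappa\le\tau/4$ on the second.
\end{proof}

For $0\le j\le J$ define
\[
\sigma_j=2^{j-2},\qquad k_j^-(z)=\kappa(z/\sigma_j-1),\qquad k_j^+(z)=\kappa(z/\sigma_j+2),\qquad g_j=k_j^+-k_j^- .
\]
The function $k_j^-$ passes from $0$ to $1$ on $[\sigma_j,2\sigma_j]$, and $k_j^+$ does so on $[-2\sigma_j,-\sigma_j]$. As $\sigma_{j+1}=2\sigma_j$, we have
\begin{equation}\label{eq:nest}
k_J^-\le\dots\le k_0^-\le\mathbf 1_{(0,\infty)}\le k_0^+\le\dots\le k_J^+,\qquad0\le g_j\le\mathbf 1_{(-2\sigma_j,2\sigma_j)} .
\end{equation}
In particular, $g_0=0$ on $\mathbb H$. For a summary $\nu$ and $t\in\mathbb H$, set
\[
F_\nu^\pm(t)=\sum_{u,j}k_j^\pm(t-u)\nu(u,j),\qquad G_\nu^j(t)=\sum_ug_j(t-u)\nu(u,j).
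\]
Then
\begin{equation}\label{eq:sand}
F_\nu^-\le F_{\bar\nu}\le F_\nu^+,\qquad F_\nu^+-F_\nu^-=\sum_{j=1}^JG_\nu^j .
\end{equation}

\begin{definition}
A summary $\nu$ is \emph{$n$-faithful} to $\mu$ if, on $\mathbb H$,
\begin{equation}\label{eq:faith}
F_\nu^--n\tau\le F_\mu\le F_\nu^++n\tau,\qquad G_\nu^j\le2\delta b_\mu+n\tau\quad(1\le j\le J).
\end{equation}
\end{definition}

Finally, a \emph{cell} of level $j$ is a set $\{(u,j):i\sigma_j/4\le u<(i+1)\sigma_j/4\}$ with $i\in\Z$. Cells are used only for compression. They do not appear in \eqref{eq:faith}, which is why faithfulness survives translation.

\subsection{Lifting mass to coarser levels}

Let $\nu\in\mathcal P(\Lambda)$. A \emph{lifting} of $\nu$ is a summary $\nu^\uparrow$ obtained by moving mass to higher levels at unchanged positions, subject to
\begin{equation}\label{eq:cap}
G_{\nu^\uparrow}^j(t)\le\max\{G_\nu^j(t),\ \delta b_{\bar\nu}(t)\}\qquad(t\in\mathbb H,\ 1\le j\le J).
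\end{equation}
Only the $O(MJ)$ constraints with $|t|\le M+2\sigma_J$ matter. The liftings thus form a polytope, which contains $\nu$. From now on, $\nu^\uparrow$ denotes a lifting with the largest mean level.

\begin{lemma}\label{lem:cells}
The summary $\nu^\uparrow$ gives positive mass to at most $400\ell/\delta$ cells.
\end{lemma}

\begin{proof}
Write $F=F_{\bar\nu}$ and $b=b_{\bar\nu}$. For $1\le j\le J$, call $t\in\mathbb H$ \emph{$j$-heavy} if
\[
\sum_{|u-t|<2\sigma_j}\nu^\uparrow(u,j)\ge\delta b(t).
\]
There are finitely many such points, since $b\ge\rho$. Let $\mathcal N_j$ be a maximal set of $j$-heavy points with mutual distances at least $4\sigma_j$.

Let $(u,j-1)$ be an atom of $\nu^\uparrow$. Moving a little of its mass to $(u,j)$ raises the mean level. Among the left sides of \eqref{eq:cap}, it can raise only those of level $j$ with $|t-u|<2\sigma_j$. By maximality of the mean level, one of these finitely many constraints is tight. By \eqref{eq:nest}, its point $t$ is $j$-heavy. Hence $u$ lies within $6\sigma_j=12\sigma_{j-1}$ of $\mathcal N_j$. An interval of length $24\sigma_{j-1}$ meets at most $97$ cells of level $j-1$. At level $J$ a single cell contains all positions, because $\sigma_J/4\ge M$. The number of occupied cells is therefore at most
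\begin{equation}\label{eq:count}
1+97\sum_{j=1}^J|\mathcal N_j| .
\end{equation}

To bound the sum, let $f(u)=1/\big(\rho+\bar\nu((-\infty,u])\big)$. Comparison with an integral gives
\[
\sum_uf(u)\bar\nu(u)\le\int_0^1\frac{dz}{\rho+z}=\ell .
\]
Let $t_1<\dots<t_{n_j}$ be the points of $\mathcal N_j$ at which $F\le1/2$, so that $b=\rho+F$ at each of them. The intervals $\{|u-t_i|<2\sigma_j\}$ are disjoint. For $i<n_j$, the $i$-th interval lies to the left of $t_{i+1}$, so $f\ge1/b(t_{i+1})$ on it. Using heaviness, the inequality $z\ge1+\log z$, and $\rho\le b\le1+\rho$, we get
\[
\sum_uf(u)\nu^\uparrow(u,j)\ge\delta\sum_{i<n_j}\frac{b(t_i)}{b(t_{i+1})}\ge\delta\sum_{i<n_j}\Big(1+\log\frac{b(t_i)}{b(t_{i+1})}\Big)\ge\delta(n_j-1-\ell).
\]
The position law of $\nu^\uparrow$ is $\bar\nu$. Summing over $j$ therefore gives
\[
\sum_jn_j\le\ell/\delta+J(1+\ell)\le2\ell/\delta,
\]
where we used $J\le1/(4\delta)$ and $\ell\ge\log2$. Reflecting the line gives the same bound for the points with $F>1/2$. So \eqref{eq:count} is at most $1+388\ell/\delta\le400\ell/\delta$.
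\end{proof}

\subsection{The compression kernel}\label{sec:gamma}

We define $\Gamma(\cdot|\nu)$ as the law of the output of three operations.
\begin{enumerate}
\item \emph{Lift.} Replace $\nu$ by $\nu^\uparrow$.
\item \emph{Thin.} Consider the nonnegative measures on the support of $\nu^\uparrow$ that have, on each cell, the same position moments of orders $0,\dots,m$ as $\nu^\uparrow$. They form a polytope of probability measures. By Lemma \ref{lem:cells} it is cut out of the nonnegative orthant by at most $K$ equations, so each vertex has at most $K$ atoms. Write $\nu^\uparrow$ as a convex combination of vertices, and draw a vertex $\nu^\circ$ with these coefficients as probabilities.
\item \emph{Round.} Let $0=P_0<P_1<\dots<P_k=1$ be the partial sums of the weights of $\nu^\circ$, and let $\xi$ be uniform on $[0,1)$. As in systematic resampling, replace the $i$-th weight by
\[
\big(\lfloor DP_i+\xi\rfloor-\lfloor DP_{i-1}+\xi\rfloor\big)/D .
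\]
The new weights are nonnegative and sum to one. Each has the old weight as its mean and differs from it by at most $1/D$. The result is a summary $\nu'\in\K$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:sum}]
The size bounds have already been checked.
\begin{enumerate}[label=\textit{ad \alph*)}]
\item For the unit mass at $(0,0)$ we have $F^\pm=\mathbf 1_{(0,\infty)}$ on $\mathbb H$ and $G^j=0$. The conditions \eqref{eq:faith} are invariant under a common integer translation of $\nu$ and $\mu$. They are preserved by convex combinations, because $F_\nu^\pm$, $G_\nu^j$ and $F_\mu$ are linear in the measure and $b_\mu$ is concave in $\mu$.

\item We have $n\tau\le\delta\rho\le\delta b_\mu$. By \eqref{eq:sand} and \eqref{eq:faith},
\[
|F_{\bar\nu}-F_\mu|\le\sum_{j=1}^JG_\nu^j+n\tau\le(3J+1)\delta b_\mu\le\eps b_\mu .
\]

\item By \eqref{eq:nest}, lifting can only raise $F^+$ and lower $F^-$. By b) we have $b_{\bar\nu}\le2b_\mu$, so \eqref{eq:cap} gives $G_{\nu^\uparrow}^j\le2\delta b_\mu+n\tau$. Thus $\nu^\uparrow$ is still $n$-faithful to $\mu$.

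Fix $t\in\mathbb H$ and a cell $I$ of level $j$. By Lemma \ref{lem:kappa}, on $I$ the function $u\mapsto k_j^\pm(t-u)$ is either a polynomial of degree at most $m$ or has oscillation at most $\tau/4$. In the first case, its integrals over $I$ under $\nu^\circ$ and $\nu^\uparrow$ agree. In the second they differ by at most $\nu^\uparrow(I)\tau/4$, since the two masses of $I$ agree. Summing over cells, thinning changes $F^\pm(t)$ by at most $\tau/4$, and $G^j(t)$ by at most $\tau/2$.

Rounding changes each of these quantities by at most $K/D\le\tau/2$. Hence $\nu'$ is $(n+1)$-faithful to $\mu$.

\item Lifting preserves $\bar\nu$, and the other two operations preserve the measure in mean.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{rem:det}
The proof of c) applies to every vertex $\nu^\circ$ and every $\xi$. Choosing any vertex and $\xi=0$ gives a deterministic map $\Gamma_0:\mathcal P(\Lambda)\to\K$ that satisfies c) and creates no new positions. For rational $\nu,\eps,\rho$, two linear programs compute it in time polynomial in $M$, $m$ and the bit length of these data.
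\end{remark}

\section{Solving the completely observable problem}\label{sec:fin}

From now on $i_{\max}=0$, so that $U=W$ is increasing. We make the state space finite, and the state a function of the observed history.

\subsection{Finite horizon problems}

\begin{definition}
A \emph{finite reduction} consists of a finite set $\X$, a state $x_0$, signal probabilities $q(y|x,a)$, an update map $\Phi:\X\times\A\times\Y\to\X$ and a terminal cost $\mathcal U$. A deterministic policy $\wh\pi$ drives it through $Y_{n+1}\sim q(\cdot|X_n,A_n)$ and $X_{n+1}=\Phi(X_n,A_n,Y_{n+1})$. Its index is $\I_N(\wh\pi)=\E[\mathcal U(X_N)]$. The reduction is \emph{$(\eps,\rho)$-accurate} for $U$ if, for all deterministic $\wh\pi$,
\begin{equation}\label{eq:acc}
\big|\I_N(\wh\pi)-\wh\I_N(\theta_0,\wh\pi)\big|\le\eps\,\wh\E^{\wh\pi}_{\theta_0}|U(R_N)|+\eps\rho\osc U .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:fin}
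For every finite POMDP and all $\eps,\rho\in(0,1]$, the following holds.
\begin{enumerate}[label=\alph*)]
\item Every increasing $U$ has an $(\eps,\rho)$-accurate finite reduction, in which only $\mathcal U$ depends on $U$, with
\begin{equation}\label{eq:size}
\log|\X|=O(|\S|KL)=O\Big(\frac{|\S|}\eps\log\frac2\rho\cdot\log M\cdot L^2\Big).
\end{equation}
\item Let $U\ge0$ and $\eps\le1/2$. The minimizers in the Bellman equation
\[
V_0=\mathcal U,\qquad V_n(x)=\min_{a}\sum_yq(y|x,a)V_{n-1}(\Phi(x,a,y))
\]
define a deterministic policy $\wh\pi^*$ with
\[
\wh\I_N(\theta_0,\wh\pi^*)\le(1+4\eps)\wh\V_N(\theta_0)+4\eps\rho\osc U .
\]
\item Given the code and rational $\theta_0,\wh P,Q,\overline U,\eps,\rho$, this policy can be computed in time $e^{O(|\S|KL)}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[label=\textit{ad \alph*)}]
\item Put $\gamma=\eps\rho/(4N+4)$ and $D'=\lceil|\S|/\gamma\rceil$. Let $\Theta$ be the set of beliefs with entries in $\Z/D'$. Then $|\Theta|\le\binom{D'+|\S|}{|\S|}=e^{O(|\S|L)}$. The rounding of Section \ref{sec:gamma}, with $D'$ and $\xi=0$, moves any belief into $\Theta$ at an $\ell^1$-distance of at most $\gamma$.

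Take the MDP of Theorem \ref{thm:main}, with $\rho/2$ in place of $\rho$ and $\Gamma_0$ in place of $\Gamma$. Round the initial belief and each updated belief into $\Theta$. This is a finite reduction on $\Theta\times\K^\S$, and it satisfies \eqref{eq:size}.

Fix $\wh\pi$. Along each signal sequence, let $\tilde\theta_n$ be the rounded beliefs, and define $\mu_n^s$ by \eqref{eq:mu} with the kernels $B_n$ computed from them. The proof of \eqref{eq:path} used only that each $B_n(\cdot|s')$ is a probability vector. So \eqref{eq:path} still holds, with $\rho/2$. Let $\mathsf P_n$ be the true law of $(Y_1,\dots,Y_n,S_n,Z_n)$, and define the probability measure
\[
\tilde{\mathsf P}_n(y_1,\dots,y_n,s,u)=\tilde\theta_n(s)\mu_n^s(u)\prod_{l<n}q(y_{l+1}|x_l,a_l).
\]
By the algebraic identity \eqref{eq:step}, one step of the true dynamics maps $\tilde{\mathsf P}_n$ to $\tilde{\mathsf P}_{n+1}$ with its last belief left unrounded. Markov kernels do not increase $\ell^1$-distances, so $\|\tilde{\mathsf P}_N-\mathsf P_N\|_1\le(N+1)\gamma$. Averaging \eqref{eq:path} with $v=0$ gives
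\[
\Big|\I_N(\wh\pi)-\int\overline U\,d\tilde{\mathsf P}_N\Big|\le\eps\int|\overline U|\,d\tilde{\mathsf P}_N+\frac{\eps\rho}2\osc U .
\]
Both $\overline U$ and $|\overline U|$ have oscillation at most $\osc U$. Replacing $\tilde{\mathsf P}_N$ by $\mathsf P_N$ in the two integrals therefore costs at most $2(N+1)\gamma\osc U=\frac{\eps\rho}2\osc U$. This proves \eqref{eq:acc}.

\item By backward induction, $\wh\pi^*$ minimizes $\I_N$. Apply \eqref{eq:acc} to $\wh\pi^*$ and to an optimal deterministic policy of the POMDP. This gives
\[
(1-\eps)\wh\I_N(\theta_0,\wh\pi^*)\le(1+\eps)\wh\V_N(\theta_0)+2\eps\rho\osc U,
\]
and the claim follows from $\eps\le1/2$.

\item The tables of $q$ and $\Phi$ have $|\X||\A||\Y|$ entries, and Remark \ref{rem:det} bounds the work for each. Note that $N,M\le e^L$. All values of $q$ share the denominator formed from $D'$ and the denominators of $\wh P$ and $Q$. Hence the bit lengths in the Bellman equation grow only linearly in $n$.\qedhere
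\end{enumerate}
\end{proof}

If $U>0$, the choice $\rho=\min_{\mathcal R}U/\max_{\mathcal R}U$ gives a policy within a factor $1+8\eps$ of the optimum. For a fixed model, fixed $\eps$ and $\rho\ge N^{-O(1)}$, the exponential factor in the running time is $\exp(O(\log^4N))$. This includes, for instance, $U(t)=1+\max\{t,0\}^\alpha$ for any fixed $\alpha>0$.

\subsection{Discounted infinite horizon problems}

Proposition \ref{prop:sum} allows arbitrary translations. Theorems \ref{thm:main} and \ref{thm:fin} therefore hold, with the same proofs, for integer costs that depend on time, once time is included in the state.

Let $|\wh C|\le1$ and $\beta,\alpha\in(0,1)$. Truncate $\sum_n\beta^n\wh C(S_n,A_n)$ after
\[
N=\Big\lceil\frac1{1-\beta}\log\frac2{\alpha(1-\beta)}\Big\rceil
\]
terms, and round each term to the nearest multiple of $\alpha/N$. The total changes by at most $\alpha$ on every path. So the index of every policy changes by at most the modulus of continuity of $U$ at $\alpha$. The rounded problem has $M=O(N^2/\alpha)$. For fixed $\eps$ and $\rho$, its summaries have size polylogarithmic in $1/(1-\beta)$ and $1/\alpha$.

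\section{An example with lower bounds}\label{sec:ex}

\subsection{Task design}

Let $\eps\le1/60$, $\rho\in(0,1]$ and $d\ge1$. One of $d$ machines is billed to the controller, who does not know which. The hidden states are $(i,\mathrm{on})$ and $(i,\mathrm{off})$ for $1\le i\le d$, and $\theta_0$ is uniform on the states $(i,\mathrm{on})$. There is only one signal. The actions are the following.
\begin{itemize}
\item $\mathrm{run}_i$ costs $1$ in state $(i,\mathrm{on})$.
\item $\mathrm{charge}_i$ costs $1$ in both $(i,\mathrm{on})$ and $(i,\mathrm{off})$.
\item $\mathrm{stop}_i$ moves $(i,\mathrm{on})$ to $(i,\mathrm{off})$ with probability $20\eps$.
\item $\mathrm{idle}$ has no effect.
\end{itemize}
All other costs are zero, and the state changes in no other way. In particular, we can take $M=N+2$. Put
\[
h=\Big\lfloor\frac{\log(2/\rho)}{40\eps}\Big\rfloor\ge1,\qquad T=\Big\lfloor\frac N{3d}\Big\rfloor,
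\]
and assume $N\ge(24dh)^2$. The utility is $U=\mathbf 1_{(T,\infty)}$, or any increasing function with the same values on $\Z$. The index is thus the probability of exceeding the budget $T$, and $\osc U=1$.

\subsection{Size of finite and of linear reductions}

A \emph{linear reduction of dimension $\Delta$} consists of vectors $\psi_0,\varphi\in\mathbb C^\Delta$ and $\Delta\times\Delta$ matrices $\mathbf M_n(a,y)$. Its index is
\[
\I_N(\wh\pi)=\sum_{y_1,\dots,y_N}\varphi^*\mathbf M_{N-1}(a_{N-1},y_N)\cdots\mathbf M_0(a_0,y_1)\psi_0,
\]
where $\wh\pi$ chooses the actions. Accuracy again means \eqref{eq:acc}. Replacing $U$ by a sum of $i_{\max}$ real or complex exponentials, and using the unnormalized information vectors of \citet{AKLO}, gives a linear reduction of dimension $|\S|i_{\max}$.

\begin{theorem}\label{thm:low}
In this example, the following holds.
\begin{enumerate}[label=\alph*)]
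\item Every $(\eps,\rho)$-accurate finite reduction satisfies
\[
\log|\X|\ge\frac{dh}4\log N\ge\frac{|\S|}{640\,\eps}\log\frac2\rho\cdot\log N .
\]
\item Every $(\eps,\rho)$-accurate linear reduction satisfies
\[
\Delta\ge\frac n{\log_2(32n+1)},\qquad n=\min\Big\{T,\Big\lfloor\frac1{8\eps^2\rho^2}\Big\rfloor\Big\}.
\]
\end{enumerate}
\end{theorem}

Part a) matches \eqref{eq:size} up to a factor $O(L^2)$. For two hidden states, $\eps=1/60$ and $\rho=N^{-1/2}$, part b) gives $\Delta=\Omega(N/\log N)$, while $K=O(\log^3N)$. The proof of a) adapts the counting bound for relative-error quantiles \citep[see][]{CKLTV}. The proof of b) uses the determinant argument familiar from linear bandits \citep{APS}.

\begin{proof}
\begin{enumerate}[label=\textit{ad \alph*)}]
\item Let $E=(E_1,\dots,E_d)$ be a tuple of $h$-element subsets of $\{0,\dots,T-1\}$. It defines an opening of $d(T+h)\le2dT$ actions: for each $i$, and for $t=0,\dots,T-1$, play $\mathrm{stop}_i$ if $t\in E_i$, and then play $\mathrm{run}_i$ in any case. Given that machine $i$ is billed, the cost of the opening is at most $T$. It exceeds $t\in\{0,\dots,T-1\}$ with probability
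\begin{equation}\label{eq:tail}
(1-20\eps)^{|E_i\cap[0,t]|}\ge e^{-40\eps h}\ge\rho/2 .
\end{equation}

At most $2^d\binom Th^{d/2}$ tuples differ from a given one in fewer than $d/2$ coordinates. A greedy choice thus gives a family of tuples, any two of which differ in at least $d/2$ coordinates, of size at least
\[
\Big(\frac14\binom Th\Big)^{d/2}\ge\Big(\frac T{4h}\Big)^{dh/2}\ge\Big(\frac N{24dh}\Big)^{dh/2}\ge N^{dh/4}.
\]
We show that two members $E\ne E'$ lead to different states of the reduction. For each $i$ with $E_i\ne E_i'$, choose $t_i$ with $|E_i\cap[0,t_i]|\ne|E_i'\cap[0,t_i]|$. After exchanging $E$ and $E'$ if necessary, the first count is the larger one on a set $I$ of at least $d/4$ indices. Continue both openings by playing $\mathrm{charge}_i$ exactly $T-t_i$ times for each $i\in I$, and then idle until time $N$.

The budget is exceeded exactly when the billed machine $i$ lies in $I$ and the opening cost exceeds $t_i$. By \eqref{eq:tail}, the true indices $P$ and $P'$ of the two policies satisfy $P\le(1-20\eps)P'$ and $P'\ge\rho/8$. If the openings led to the same state, the reduction would assign both policies the same index. Then \eqref{eq:acc} would give the contradiction
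\[
20\eps P'\le P'-P\le\eps(P+P'+2\rho)\le18\eps P' .
\]

\item For $1\le i,j\le n$, let $\wh\pi_{ij}$ charge every machine $i$ times during the first $dT$ steps and $T+1-j$ times afterwards, idling otherwise. The first phase depends only on $i$ and the second only on $j$. So the matrix $\mathbf A_{ij}=\I_N(\wh\pi_{ij})$ has rank $k\le\Delta$. The true index is $\mathbf 1_{\{i\ge j\}}$. By \eqref{eq:acc},
\[
|\mathbf A_{ij}|\le2,\qquad|\mathbf A_{jj}|\ge\tfrac12,\qquad|\mathbf A_{ij}|\le\eps\rho\quad\text{for }i<j .
\]
Using an orthonormal basis of the column space, write $\mathbf A_{ij}=v_i^*z_j$ with $v_i,z_j\in\mathbb C^k$, where $\sum_iv_iv_i^*=\mathrm{Id}$ and $\|z_j\|^2\le4n$. Put
\[
\Sigma_j=\frac1{32n}\mathrm{Id}+\sum_{i<j}v_iv_i^* .
\]
Then $z_j^*\Sigma_jz_j\le\frac18+n\eps^2\rho^2\le\frac14$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le|v_j^*z_j|^2\le(v_j^*\Sigma_j^{-1}v_j)(z_j^*\Sigma_jz_j),
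\]
so $v_j^*\Sigma_j^{-1}v_j\ge1$. Hence $\det\Sigma_{j+1}=(1+v_j^*\Sigma_j^{-1}v_j)\det\Sigma_j\ge2\det\Sigma_j$. We conclude that $2^n\le\det\Sigma_{n+1}/\det\Sigma_1=(32n+1)^k$.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}\label{sec:disc}

The state of \citet{BR} is exact for general utilities, but its dimension grows polynomially with the horizon. The state of \citet{AKLO} is exact and small for short sums of exponentials, and Theorem \ref{thm:main} retains this. For all other increasing utilities, one summary of polylogarithmic size gives relative accuracy. By Theorem \ref{thm:low} b), no choice of exponentials achieves this in general. By Theorem \ref{thm:low} a), for inverse polynomial $\rho$ a quasi-polynomial number of states is necessary, and so is the linear dependence of the exponent on $|\S|/\eps$. Exponential dependence on $|\S|$ is also to be expected from the PSPACE-hardness of finite horizon POMDPs \citep{PT}, which extends to many risk measures \citep{LRZK}.

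Three limitations remain. First, the constants are large, and we make no claim about short horizons. Second, the lower bounds concern reductions that are accurate for every policy, and do not bound the memory of a single near-optimal controller. Third, a factor $L^2$ separates the upper and lower bounds on $\log|\X|$. In particular, we do not know whether polynomially many states suffice when the model and $\eps$ are fixed and $\rho=1$.

\end{document}
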